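# Memory, Regularization, and the Limits of Kernel Reconstruction of Predictive States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loomis and Crutchfield reconstruct predictive states by kernel Bayes' rule with a discounted Gaussian kernel, assuming that predictions lie in the kernel's Hilbert space. For finite alphabets and in the infinite-sample limit, we determine how far this assumption can be relaxed if the rule is to converge at almost every past. A regularization schedule $\zeta_n\to0$ works for every stationary ergodic process exactly when the integers $\lfloor\ln(1/\zeta_n)\rfloor$ take boundedly many values in each interval $[u,u^2]$, as they do for a triple exponential. The unrestricted limit $\zeta\to0$ works for every process with entropy convergence $O(\omega_\ell)$, where $\omega_\ell$ is nonincreasing, exactly when $\sum_\ell\omega_\ell(\ln\ell)/\ell<\infty$. Beyond either threshold we construct an ergodic process on sixteen symbols whose reconstructed states are unbounded at almost every past. The construction also defeats the estimator built from $L$ observations with $\zeta=L^{-a}$, $0<a<1$, and word lengths that grow faster than $\ln L$ but are at most $L/4$.

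**Keywords:** stochastic process, predictive state, reproducing kernel Hilbert space, orthogonal series, entropy convergence

## I. Introduction

An observer who forecasts a stochastic process has seen one particular past. What that past implies about the future is its *predictive state*, the basic object of computational mechanics [2]. For discrete observations, conditioning on longer and longer words recovers this state at almost every past.

Kernel methods replace word counting with regression in a Hilbert space [3–5]. Loomis and Crutchfield [1] identified a Gaussian kernel on sequences that reproduces the weak topology of predictive states. Their Theorem 5 asserts convergence of kernel Bayes' rule at individual pasts, provided that predictions belong to the kernel's function space. They note that this hypothesis generally fails, and suggest that weaker versions of the theorem survive.

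Much is known about the average error. Regularized conditional embeddings are consistent in mean square [6], and there are consistency results for dependent data [9, 10]. Rates, including rates in stronger norms, are available under smoothness conditions [7, 8]. On the negative side, Hou and Li [11] construct kernels whose bias at one chosen point is large along a sequence of targets. Györfi, Morvai, and Yakowitz [12] show that partitioning forecasts can fail for ergodic processes. To our knowledge, no earlier result decides when the rule of Ref. [1] converges at almost every past.

We answer this question in two ways, for finite alphabets and unlimited data. First, the hypothesis can be dropped altogether if the regularization parameter moves in triply exponential steps, and no denser schedule works for all processes. Second, the parameter may move freely if the process forgets its past slightly faster than logarithmically, and we find the exact condition. One construction proves both results sharp. It also produces divergence for the finite-sample estimator at the tuning suggested by the error bound of Ref. [1].

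## II. Assumptions and preliminaries

### A. Processes and predictive states

Let $(X_t)_{t\in\mathbb Z}$ be a stationary process on a finite alphabet $\mathcal X$. Its past is $\overleftarrow X=X_{-1}X_{-2}\dots$ and its future is $\overrightarrow X=X_0X_1\dots$. We say that $X_{-i}$ occupies the *site* at depth $i$. For a finite set $S$ of sites, write $X_S=(X_{-i})_{i\in S}$.

The predictive state $\epsilon[\overleftarrow X]$ is the law of the future given the past. The law of the future given only the last $\ell$ symbols is $\eta_\ell[\overleftarrow X]$. We measure memory by the *entropy convergence* $h_\ell-h$ [19], where:
$$h_\ell:=H[X_0\mid X_{-1},\dots,X_{-\ell}],\qquad h:=\lim_{\ell\to\infty}h_\ell .$$

### B. Kernel Bayes' rule

Fix $\beta>0$ and $0<\gamma<1$. The kernel of Ref. [1] on one-sided sequences is:
$$k(x,x')=\exp\Big(-\beta^{-2}\sum_{i\ge1}\gamma^{2i}\,\mathbf 1[x_i\ne x'_i]\Big).$$
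Let $\mathcal H$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$, and put $k_x=k(x,\cdot)$. A measure $\nu$ is identified with $\int k_x\,d\nu(x)$, so probability measures have norm at most one. We write $\|\cdot\|_2$ for the $L^2$ norm of a real or $\mathcal H$-valued random variable. Constants $C$ depend only on $\beta$, $\gamma$, and $|\mathcal X|$ unless stated otherwise.

For $\zeta>0$, kernel Bayes' rule returns:
$$\epsilon_\zeta[x]:=\mathsf B(\mathsf C+\zeta)^{-1}k_x,\qquad \mathsf C=\mathbb E\,k_{\overleftarrow X}\otimes k_{\overleftarrow X},\quad \mathsf B=\mathbb E\,k_{\overrightarrow X}\otimes k_{\overleftarrow X}.$$
(Ref. [1] prints $-\zeta$. We use the standard sign [3].)

The empirical rule $\hat\epsilon_L$ replaces these expectations by averages over the subwords of length $2\ell$ in a sample of length $L$. Each half of a subword is completed by a fixed probability measure on tails. Compared with using the true infinite sequences, this changes the estimate by $O(\gamma^\ell/\zeta^2)$. For an ergodic process and fixed $\zeta$, the ergodic theorem gives $\hat\epsilon_L\to\epsilon_\zeta$ as $L\to\infty$ and then $\ell\to\infty$; see Ref. [9]. Thus $\epsilon_\zeta$ is what the rule returns with unlimited data.

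Let $\iota$ be the natural map from $\mathcal H$ to the $L^2$ space of pasts. Then $\mathsf C=\iota^*\iota$, and $\mathsf K:=\iota\iota^*$ is the integral operator with kernel $k$. Define the *budget* $T$ and the operator $A_T$ by:
$$\zeta=\gamma^{2T},\qquad A_T:=\iota(\mathsf C+\zeta)^{-1}\iota^*=\mathsf K(\mathsf K+\zeta)^{-1}.$$
This is a contraction, and $A_Tg(x)$ is smooth in $T$ for every $x$. For $u\in\mathcal H$ we have $\mathsf B^*u=\iota^*\langle u,\epsilon\rangle$. Therefore $\epsilon_\zeta=A_T\epsilon$, with $A_T$ acting coordinatewise.

### C. The kernel as a random set of sites

Let $\mathbf S$ be the random set that contains each site $i$ independently with probability $\pi_i=1-\exp(-\gamma^{2i}/\beta^2)$. It is almost surely finite, and:
$$k(x,x')=\Pr(x\text{ and }x'\text{ agree on }\mathbf S).\tag{1}$$
In particular, every function of finitely many sites belongs to $\mathcal H$.

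The *cost* of a set of sites is $w(S):=\sum_{i\in S}i$. Since $\pi_i$ is comparable to $\gamma^{2i}$:
$$\Pr(\mathbf S=S)\ge C^{-|S|-1}\gamma^{2w(S)},\qquad \Pr(\mathbf S\supseteq S)\le C^{|S|}\gamma^{2w(S)},\qquad \Pr(w(\mathbf S)\ge u)\le C\gamma^{3u/2}.\tag{2}$$
The last bound is Markov's inequality for $\gamma^{-3w(\mathbf S)/2}$, whose mean is at most $\prod_i(1+\pi_i\gamma^{-3i/2})<\infty$.

Roughly, $A_T$ keeps what can be read at cost below $T$ and discards what cannot. Call $S$ *informative* for $g$ if $\mathbb E[g\mid X_S]$ is not almost surely zero.

**Lemma 1.** *Let $g$ be a square-integrable function of the past, real or $\mathcal H$-valued.*

*(a) If $g$ depends only on $X_S$, then $\|g-A_Tg\|_2\le C^{|S|+1}\gamma^{T-w(S)}\|g\|_\infty$.*

*(b) In general, $\|A_Tg\|_2^2\le\gamma^{-2T}\Pr(\mathbf S\text{ is informative for }g)\,\|g\|_2^2$.*

**Proof.** By Eq. (1), every real $u\in L^2$ satisfies:
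$$\langle u,\mathsf Ku\rangle=\sum_S\Pr(\mathbf S=S)\sum_{y\in\mathcal X^S}\big(\mathbb E\,u\,\mathbf 1[X_S=y]\big)^2.$$
The inner sum is at most $\|u\|_2^2$, and it vanishes unless $S$ is informative for $u$. Since $A_T^2\le\mathsf K/\zeta$, this proves (b) for real $g$.

If $g$ depends only on $X_S$, the same identity and Cauchy–Schwarz give:
$$\langle g,u\rangle^2\le\frac{\sum_yg(y)^2}{\Pr(\mathbf S=S)}\,\langle u,\mathsf Ku\rangle .$$
Take $u=(1-A_T)v$ with $\|v\|_2=1$, so that $\langle u,\mathsf Ku\rangle\le\zeta$. Maximizing over $v$ gives $\|g-A_Tg\|_2^2\le\zeta\sum_yg(y)^2/\Pr(\mathbf S=S)$, and Eq. (2) gives (a). For $\mathcal H$-valued $g$, sum these squared bounds over an orthonormal basis. ∎

## III. Convergence of kernel Bayes' rule

### A. Two thresholds: Overview

A *schedule* is a positive sequence $\zeta_n\to0$. Call it *sparse* if the number of distinct values of $\lfloor\ln(1/\zeta_n)\rfloor$ in $[u,u^2]$ is bounded over $u\ge2$. Multiplying the logarithm by a constant does not affect this property, so it can be tested on the budgets. For example, $\zeta_n=\exp(-\exp(\exp n^b))$ is sparse for $b\ge1$ and is not sparse for $0<b<1$.

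**Theorem 1 (Regularization threshold).** *Fix $\beta$, $\gamma$, and a schedule $(\zeta_n)$.*

*(a) If the schedule is sparse, then for every stationary finite-alphabet process, $\epsilon_{\zeta_n}[\overleftarrow X]\to\epsilon[\overleftarrow X]$ in $\mathcal H$ almost surely.*

*(b) Otherwise, there is a stationary ergodic process on sixteen symbols with $\limsup_n\|\epsilon_{\zeta_n}[\overleftarrow X]\|=\infty$ almost surely.*

Ordinary schedules are far from sparse, so they require a condition on the process.

**Theorem 2 (Memory threshold).** *Fix $\beta$, $\gamma$, and a nonincreasing sequence $\omega_\ell\ge0$.*

*(a) If $\sum_\ell\omega_\ell(\ln\ell)/\ell<\infty$, then for every stationary finite-alphabet process with $h_\ell-h=O(\omega_\ell)$, we have $\epsilon_\zeta[\overleftarrow X]\to\epsilon[\overleftarrow X]$ in $\mathcal H$ almost surely as $\zeta\to0$.*

*(b) Otherwise, there is a stationary ergodic process on sixteen symbols with $h_\ell-h=O(\omega_\ell)$ and $\limsup_{\zeta\to0}\|\epsilon_\zeta[\overleftarrow X]\|=\infty$ almost surely. The process does not depend on $\beta$ or $\gamma$.*

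The intervals $[u,u^2]$ have a simple origin. With budget $T$, the kernel can read every function of about the last $\sqrt T$ symbols, and essentially nothing deeper than $T$. Budgets that are separated by repeated squaring therefore interlace with word conditioning, which is a martingale. Between those budgets, the rule can behave like a general orthogonal series.

We prove the parts (a) here and the parts (b) in Section IV.

### B. Comparison with word conditioning

We use the Rademacher–Menshov inequality [13, 14]. It states that orthogonal real functions $g_1,\dots,g_N$ satisfy:
$$\Big\|\max_{J\le N}\Big|\sum_{j\le J}g_j\Big|\Big\|_2\le(2+\log_2N)\Big\|\sum_{j\le N}g_j\Big\|_2 .$$
Applying it to spectral sums is standard (see, for example, Ref. [15]). So is the square-function comparison in the next lemma.

**Lemma 2.** *Let $g$ be a square-integrable $\mathcal H$-valued function of the past. Then $A_Tg-A_{\lfloor T\rfloor}g\to0$ almost surely as $T\to\infty$. For any set $\mathcal N$ of $N$ integers:*
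$$\Big\|\max_{n\in\mathcal N}\|A_ng\|\Big\|_2\le C\ln(2+N)\,\|g\|_2 .$$

**Proof.** Put $\varphi_T(\lambda)=\lambda/(\lambda+\gamma^{2T})$. Uniformly in $\lambda\ge0$:
$$\int_{\mathbb R}|\partial_T\varphi_T(\lambda)|^2\,dT\le C,\qquad\sum_{n\in\mathbb Z}\big|\varphi_n(\lambda)-\mathbf 1[\lambda\ge\gamma^{2n}]\big|^2\le C.$$
By the spectral theorem, the first bound makes $\int\|\partial_TA_Tg\|^2dT$ almost surely finite. Cauchy–Schwarz on unit intervals gives the first claim.

Let $\Pi_n$ be the spectral projection of $\mathsf K$ onto $[\gamma^{2n},\infty)$. The second bound gives $\sum_n\|A_ng-\Pi_ng\|_2^2\le C\|g\|_2^2$. The functions $\Pi_ng$, $n\in\mathcal N$, are the partial sums of $N$ orthogonal increments. Apply the Rademacher–Menshov inequality to each coordinate and sum the squares. ∎

**Proposition 1.** *Let $\ell_j=2^{2^j}$. Let $\mathcal T$ be an unbounded set of positive budgets, and let $N_j$ count its distinct integer parts in $[\ell_j,\ell_{j+1})$. If:*
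$$\sum_{j\ge1}\ln^2(2+N_j)\,\|\eta_{\ell_{j+2}}-\eta_{\ell_{j-1}}\|_2^2<\infty,\tag{3}$$
*then $A_T\epsilon\to\epsilon$ almost surely as $T\to\infty$ in $\mathcal T$.*

**Proof.** By Lemma 2 we may assume that $\mathcal T$ consists of integers. For $T\in[\ell_j,\ell_{j+1})$, write:
$$A_T\epsilon-\eta_{\ell_{j-1}}=(A_T-1)\eta_{\ell_{j-1}}+A_T(\eta_{\ell_{j+2}}-\eta_{\ell_{j-1}})+A_T(\epsilon-\eta_{\ell_{j+2}}).$$

The first $\ell_{j-1}=\sqrt{\ell_j}$ sites cost $(\ell_j+\sqrt{\ell_j})/2$. By Lemma 1(a), the first term has $L^2$ norm at most $C^{\sqrt{\ell_j}}\gamma^{\ell_j/2}$. A set that is informative for $\epsilon-\eta_{\ell_{j+2}}$ contains a site deeper than $\ell_{j+2}$. By Lemma 1(b), the third term has $L^2$ norm at most $C\gamma^{\ell_{j+2}-\ell_{j+1}}$. Both bounds are summable over all integers $T\ge\ell_1$, so both terms tend to zero almost surely.

By Lemma 2 and Eq. (3), the maxima of the middle term over the blocks have summable second moments. They also tend to zero almost surely. Finally, $\eta_\ell\to\epsilon$ almost surely by martingale convergence. ∎

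**Proof (Theorem 1a).** For a sparse schedule the $N_j$ are bounded. Martingale increments are orthogonal, so $\sum_j\|\eta_{\ell_{j+2}}-\eta_{\ell_{j-1}}\|_2^2\le3$. Thus Eq. (3) holds. ∎

**Proof (Theorem 2a).** Let $D_n$ be the relative entropy of $\epsilon[\overleftarrow X]$ with respect to $\eta_\ell[\overleftarrow X]$ on the first $n$ future symbols. The chain rule gives:
$$\mathbb ED_n=\sum_{i=0}^{n-1}(h_{\ell+i}-h)\le n(h_\ell-h).$$
By Eq. (1) and Pinsker's inequality, $\|\epsilon-\eta_\ell\|^2\le2\sum_{n\ge1}\Pr(\max\mathbf S=n)D_n$. Since $\sum_nn\pi_n<\infty$, we obtain $\|\epsilon-\eta_\ell\|_2^2\le C(h_\ell-h)$.

Take $\mathcal T=(0,\infty)$, so that $N_j\le\ell_{j+1}$. The series in Eq. (3) is then bounded by a constant multiple of $\sum_j4^j(h_{\ell_{j-1}}-h)$. The sum of $(\ln\ell)/\ell$ over $\ell_{j-2}<\ell\le\ell_{j-1}$ is comparable to $4^j$. Since $\omega$ is nonincreasing, the hypothesis gives Eq. (3). ∎

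## IV. Stationary processes can carry divergent orthogonal series

### A. The construction: Overview

We want the predictions at budgets $T_1<\dots<T_N$ to reproduce the partial sums of an orthogonal series $\sum_j\phi_j(U)$. The full sum will be bounded, while some partial sums will be large. To arrange this, the process announces each value $\phi_j(U)$ in advance, at a depth where using it costs slightly less than $T_j$.

Two shortcuts must be blocked. The kernel could recover $U$ from nonlinear functions of an early announcement. It could also copy the full sum from recent outputs. We block the first by multiplying the announcements by a random gain. We block the second by multiplying the outputs by signs that the kernel can decode for one time but not for several.

The process is assembled from *stages*. A stage consists of a power of two $q$, an odd integer $N\le q$, a probability $p\in[1/q,1/2]$, an amplitude $\alpha>0$, and budgets $T_1,\dots,T_N$. With $G:=q^{200}$, we require:
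$$T_1\ge10G,\qquad T_{J+1}-T_J\ge G,\qquad T_N\le\sqrt q\,T_1.\tag{4}$$
The *range* of the stage is $R:=3T_N$. We index stages by $s$ and drop the index when discussing one stage. A list of stages is *admissible* if $q_{s+1}\ge R_s$, $\sum_s\alpha_s\le1/2$, and every $N_s$ exceeds a sufficiently large absolute constant.

**Proposition 2.** *Every infinite admissible list defines a stationary ergodic process on $\{\pm1\}^4$, independent of $\beta$ and $\gamma$, with the following properties.*

*(a) If $\sum_sp_s=\infty$ and $\alpha_s\ln N_s/\sqrt{p_s}\to\infty$, then $\|A_T\epsilon\|$ is almost surely unbounded as $T$ runs through the budgets of the list.*

*(b) If $s\ge2$ and $\ell\ge R_{s-1}$, then $h_\ell-h\le C\big(\sum_{s'\ge s}\alpha_{s'}\big)^2+Cq_s^{-1/2}$.*

The next three subsections prove this proposition.

### B. Two finite distributions

The first ingredient is a version of Menshov's Hilbert-matrix example, concentrated on a small event in the manner of Tandori [13, 14].

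**Lemma 3.** *There is a random variable $U\in\{0,\dots,N\}$ and there are functions $\phi_1,\dots,\phi_N$ with:*
$$\mathbb E\,\phi_j(U)\phi_{j'}(U)=\delta_{jj'}/N,\qquad|\phi_j|\le q,\qquad\Big|\sum_{j\le N}\phi_j\Big|\le\sqrt2,$$
*such that $\max_J|\sum_{j\le J}\phi_j(U)|\ge\ln N/(5\sqrt p)$ with probability at least $p/5$.*

**Proof.** Put $H(u)=\frac2N\sum_{r=1}^{(N-1)/2}\sin(2\pi ru/N)$. The circulant matrix $H(u-j)$ annihilates constants and has eigenvalues $\pm i$ on the other characters of $\mathbb Z/N$. Hence its rows sum to zero, and its columns have inner products $\delta_{jj'}-1/N$.

Let $U=0$ with probability $1-p$, and let $U$ be uniform on $\{1,\dots,N\}$ otherwise. Set $\phi_j(0)=1/(N\sqrt{1-p})$ and $\phi_j(u)=H(u-j)/\sqrt p$ for $u\ge1$. The three displayed properties follow.

For $1\le u\le N/2$, summing the sines gives:
$$H(u)=\tfrac1N\cot\tfrac{\pi u}{2N}\ge\tfrac1{2u}\quad(u\text{ odd}),\qquad H(u)=-\tfrac1N\tan\tfrac{\pi u}{2N}\ge-\tfrac1N\quad(u\text{ even}).$$
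The event $N/4\le U\le N/2$ has probability at least $p/5$. On it, $\sqrt p\sum_{j\le U}\phi_j(U)=\sum_{u=0}^{U-1}H(u)\ge\frac14\ln N-O(1)$. ∎

The second ingredient is the gain. It nearly always takes one tiny value. Its rare large values leave products of $q+1$ announcements intact, but allow all higher products up to a prescribed degree to be cancelled. The device is related to moment matching in minimax lower bounds [18].

**Lemma 4.** *Let $m=q+1$ and $\theta_0=q^{-20}$. There is a random variable $\theta$ taking $q^2+1$ values, with $\theta_0\le|\theta|\le1$, and there is a function $\varrho$, such that:*
$$\|(\theta/\theta_0)^m-1\|_2\le2q^{-9},\qquad\|\varrho(\theta)-1\|_2\le3q^{-7},\qquad\mathbb E\,\varrho(\theta)\theta^d=0\quad(m<d\le q^2).$$

**Proof.** Let $n=q^2$ and $\theta_i=\cos\frac{(2i-1)\pi}{2n}$ for $1\le i\le n$. Since $n$ is even, $|\theta_i|\ge1/n$. In terms of the Chebyshev polynomials $\mathsf T_r$, the Lagrange polynomials of these nodes are:
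$$\mathcal L_i(y)=\frac1n\Big(1+2\sum_{r=1}^{n-1}\mathsf T_r(\theta_i)\mathsf T_r(y)\Big).$$
In particular, $|\mathcal L_i(\theta_0)|\le2$.

Give $\theta_i$ the probability $\delta_i=\theta_0(\theta_0/\theta_i)^{2m}\le\theta_0$, and give $\theta_0$ the remaining probability $\delta_0$. Then $\sum_{i\ge1}\delta_i(\theta_i/\theta_0)^{2m}=n\theta_0=q^{-18}$, which gives the first bound. Define:
$$\varrho(\theta_0)=1,\qquad\varrho(\theta_i)=-\frac{\delta_0}{\delta_i}\,\mathcal L_i(\theta_0)\Big(\frac{\theta_0}{\theta_i}\Big)^{m+1}.$$
We have $\sum_{i\ge1}\delta_i\varrho(\theta_i)^2\le4\theta_0n^3=4q^{-14}$, which gives the second bound. For $0\le e<n$, interpolation of $y^e$ is exact, and so:
$$\mathbb E\,\varrho(\theta)\theta^{m+1+e}=\delta_0\theta_0^{m+1}\Big(\theta_0^e-\sum_{i\ge1}\mathcal L_i(\theta_0)\theta_i^e\Big)=0.\qquad∎$$

### C. The process

A symbol $X_t=(c_t,\kappa_t,M_t,W_t)$ has four $\pm1$ coordinates: the *clock*, *key*, *message*, and *target*. The keys are independent fair signs.

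**Clock.** The clock is a Toeplitz sequence [17]. Let $z$ be a uniformly random 2-adic integer, and give each stage the period $P:=q^{64}$. Time $t$ is a *mark* of the stage if $z+t\equiv P/2\pmod P$. Set $c_t=+1$ exactly at the marks of all stages.

The last $3P_s$ clock values determine $z\bmod P_s$. Indeed, by induction we can erase the marks of earlier stages. What remains is three marks of stage $s$, congruent modulo $P_s$, and at most one mark of a later stage.

An *epoch* of the stage is a time interval over which $(z+t)\bmod P$ runs from $0$ to $P-1$. Identify these $P$ positions with the polynomials of degree less than $64$ over the field $\mathbb F_q$. Let $\Gamma_t\subset\mathbb F_q^2$ be the graph of the polynomial at time $t$. Each graph has $q$ points, and two different graphs share at most $63$. This is the design of Nisan and Wigderson [16].

**Labels.** Each epoch of each stage receives a *label*, independently of the other labels and of the keys. Its independent components are $U$ from Lemma 3, $\theta$ from Lemma 4, a fair sign $\sigma_*$, and fair signs $\sigma_a$ for $a\in\mathbb F_q^2$. The label determines $q^2+N$ numbers in $[-1,1]$, which we call its *channels*:
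$$v_a=\sigma_a\quad(a\in\mathbb F_q^2),\qquad v_j=\sigma_*\phi_j(U)/q\quad(1\le j\le N).$$

**Delays.** Write $\lfloor\cdot\rfloor_P$ for rounding down to a multiple of $P$. Set:
$$D=\lfloor T_1/4\rfloor,\quad I_0=\lfloor T_1/(4q)\rfloor_P,\quad I_j=\lfloor T_j-G/2-D-qI_0\rfloor_P,\quad Z=\lfloor2T_N+3P\rfloor_P .$$
By Eq. (4), we have $I_0-P\ge T_1/(5q)$ and $0.4\,T_1\le I_j\le T_N$. Moreover:
$$T_j-G/2-P\le D+qI_0+I_j\le T_j-G/2.\tag{5}$$

**Messages.** Time $t$ is a *slot* of the stage if $z+t\equiv q/2\pmod q$. Different stages have disjoint slots, and each epoch contains $q^{63}$ of them. Reserve $Q:=q^{60}$ slot positions for each channel, and a further $2q^2$ positions for an *archive*. These positions are the same in every epoch. The label of an epoch $\mathcal E$ is announced as follows.

- The archive slots of $\mathcal E-Z$ hold a fixed binary encoding of the label.
- In the slots of channel $a$ in $\mathcal E-I_0$, the message has mean $\theta v_a$.
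- In the slots of channel $j$ in $\mathcal E-I_j$, the message has mean $\theta v_j$.

At all unused times, $M_t=+1$.

**Targets.** Using the label of the epoch that contains $t$, define:
$$F_s(t)=\kappa_{t-D}\;\sigma_*\prod_{a\in\Gamma_t}\sigma_a\;\sum_{j\le N}\phi_j(U).$$
The target $W_t$ has mean $\sum_s\alpha_sF_s(t)$, which is at most $1/\sqrt2$ in modulus. Given $z$, the keys, and the labels, all targets and channel messages are drawn independently with the stated means.

This process is a factor of the product of the dyadic odometer and an i.i.d. process. The odometer is ergodic and the i.i.d. process is mixing, so our process is stationary and ergodic.

Call the epoch containing time $0$ *current*. Its announcements lie at depths within $P$ of their delays. Because of the archive, its label and $F_s:=F_s(0)$ are functions of the last $R_s$ symbols. Consequently:
$$f:=\mathbb E[W_0\mid\overleftarrow X]=\sum_s\alpha_sF_s .$$
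As a function of the future, $W_0$ belongs to $\mathcal H$, and $\langle W_0,A_T\epsilon\rangle=A_Tf$. To prove Proposition 2(a), it therefore suffices to show that $A_Tf$ is unbounded.

### D. What the kernel reads

Fix a stage $s$, and write $f=f_{<s}+\alpha F_s+f_{>s}$. Using the current label, define the signed partial sums:
$$g_J=\kappa_{-D}\;\sigma_*\prod_{a\in\Gamma_0}\sigma_a\;\sum_{j\le J}\phi_j(U).$$

**Lemma 5.** *For any admissible list, finite or infinite, and every $J\le N$:*
$$\|A_{T_J}f-f_{<s}-\alpha g_J\|_2\le Cq^{-7}.$$

The proof has two parts. The first shows that the kernel can afford $g_J$. The second shows that it cannot afford any information about a slightly modified remainder.

**Proof (The affordable part).** For a channel $b$ of the current label, let $\hat v_b$ be the sum of its $Q$ messages divided by $Q\theta_0$. Put:
$$\hat g_J=q\,\kappa_{-D}\prod_{a\in\Gamma_0}\hat v_a\;\sum_{j\le J}\hat v_j .$$

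Condition on $z$, the keys, and the labels, and write $\tau=\theta/\theta_0$, so that $|\tau|\ge1$. The $\hat v_b$ are independent, with means $\tau v_b$ and variances at most $1/(Q\theta_0^2)=q^{-20}$. A product of $m$ of them has mean $\tau^m\prod v_b$. Its variance is at most:
$$(\tau^2+q^{-20})^m-\tau^{2m}\le2mq^{-20}\tau^{2m}.$$
By Lemma 4, the product differs from $\prod v_b$ by at most $Cq^{-9}$ in $L^2$. Hence $\|\hat g_J-g_J\|_2\le Cq^{-7}$.

Now split $\hat g_J$ according to the value of $z\bmod P$, and expand the products. This writes $\hat g_J$ as a linear combination of functions bounded by one, whose coefficients have total modulus at most $Pq^2\theta_0^{-m}$. Each function depends on the first $3P$ sites and on $q+2$ further sites. By Eq. (5), these sites cost at most:
$$9P^2+D+qI_0+I_J+(q+1)P\le T_J-G/3 .$$
Lemma 1(a) gives $\|\hat g_J-A_{T_J}\hat g_J\|_2\le e^{CP}\gamma^{G/3}\le Cq^{-7}$. Since $A_{T_J}$ is a contraction, $\|g_J-A_{T_J}g_J\|_2\le Cq^{-7}$.

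The function $f_{<s}$ depends only on the last $q$ symbols, which cost at most $q^2$. So Lemma 1(a) gives the same bound for $f_{<s}$. ∎

**Proof (The unaffordable part).** Put $r_J=\varrho(\theta)(F_s-g_J)$. Lemmas 3 and 4 give $\|F_s-g_J-r_J\|_2\le3q^{-7}$ and $\|r_J\|_2\le2$. It remains to bound $A_{T_J}r_J$ and $A_{T_J}f_{>s}$. Let $S$ be any set with $w(S)<2T_N$.

*Later stages.* The symbols $X_S$ involve keys only at the depths $i$ and $i+D_{s''}$, for $i\in S$ and stages $s''$. For $s'>s$, admissibility gives:
$$D_{s'}>2T_N+D_{s'-1}.\tag{6}$$
So the key at depth $D_{s'}$ is not among them, and $\mathbb E[F_{s'}\mid X_S]=0$. Thus $S$ is not informative for $f_{>s}$. Lemma 1(b) and Eq. (2) give $\|A_{T_J}f_{>s}\|_2^2\le C\gamma^{T_N}$.

*Expansion.* Suppose now that $S$ is informative for $r_J$. Then $\mathbb E[r_J\chi\mid z]\ne0$ for some value of $z$ and some product $\chi$ of distinct key, message, and target coordinates at sites of $S$. Replace each message and target in $\chi$ by its conditional mean given $z$, the keys, and the labels. Expand each target mean as a sum over stages. The expansion converges absolutely, so some term has nonzero expectation. Fix such a term. It is a product of keys times a function of the labels, and therefore every key occurs in it an even number of times.

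*Keys.* No target in this term uses a stage later than $s$. Otherwise, by Eq. (6), a key of the latest stage used would occur exactly once.

Let $V\subseteq S$ be the set of sites whose targets use stage $s$. Together with $r_J$, they contribute the distinct keys at depths $D+i$ for $i\in V\cup\{0\}$. Each of these must occur again, either as a key coordinate of $\chi$ or through a target that uses an earlier stage. Earlier key delays are at most $q$, so this requires a site of $S$ in $[D+i-q,\,D+i]$.

One site supplies at most two such keys. Since $D-q\ge T_1/5$ and $w(S)<2\sqrt q\,T_1$, there are fewer than $10\sqrt q$ such sites. Hence $|V|\le20\sqrt q$. Taking $i=0$ also shows that $S$ has a site within $P$ of $D$.

*Gain.* The archive of the current label is deeper than $2T_N$, so it does not meet $S$. The current label therefore enters our term in only three ways: through $r_J$, through some number $d$ of channel messages, and through the set $V'\subseteq V$ of sites in the current epoch. All other factors are independent of it.

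Each of the $d$ messages has depth at least $T_1/(5q)$, so $d\le10q^{3/2}\le q^2$. The expectation contains the factor $\mathbb E\,\varrho(\theta)\theta^d$. Lemma 4 forces $d\le q+1$.

*Signs.* Suppose that $V'$ is nonempty. Consider the distinct graphs $\Gamma_{-i}$ for $i\in V'\cup\{0\}$. Each has at least $q-63\cdot20\sqrt q$ points that lie in none of the others. So at least $2q-2520\sqrt q>q+1$ of the signs $\sigma_a$ occur exactly once in $r_J$ and the targets combined. Each message can cancel at most one of them, so the expectation vanishes. This contradiction shows that $V'$ is empty.

The $q$ signs indexed by $\Gamma_0$ must now be cancelled by $q$ messages at delay $I_0$. The sign $\sigma_*$ must be cancelled by a message of some channel $j$. These exhaust the at most $q+1$ messages. The expectation then contains the factor $\mathbb E\,\phi_j(U)\sum_{j'>J}\phi_{j'}(U)$, which forces $j>J$.

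*Cost.* We have shown that $S$ contains $q+2$ distinct sites: one within $P$ of $D$, another $q$ within $P$ of $I_0$, and one within $P$ of some $I_j$ with $j>J$. There are at most $q(2P+1)^{q+2}$ such configurations. By Eqs. (4) and (5), each costs at least:
$$T_{J+1}-G/2-(q+3)P\ge T_J+G/3 .$$
Take a union bound over these configurations, and add the event $w(\mathbf S)\ge2T_N$. Lemma 1(b) and Eq. (2) give:
$$\|A_{T_J}r_J\|_2^2\le e^{Cq\ln q}\gamma^{2G/3}+C\gamma^{T_N}\le Cq^{-14}.$$
Together with the first part, this proves Lemma 5. ∎

**Proof (Proposition 2a).** The squared errors in Lemma 5 sum to at most $C\sum_sq_s^{-13}<\infty$. So, almost surely:
$$\max_J|A_{T_J}f-f_{<s}-\alpha g_J|\to0\qquad\text{as }s\to\infty .$$
The current labels of different stages are independent. Since $\sum_sp_s=\infty$, the second Borel–Cantelli lemma shows that the event of Lemma 3 occurs for infinitely many $s$. At those stages, $\max_J|\alpha g_J|\ge\alpha\ln N/(5\sqrt p)\to\infty$, while $|f_{<s}|\le1$. ∎

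**Proof (Proposition 2b).** The difference $h_\ell-h$ is at most the mean relative entropy of the true forecast of $X_0$ with respect to any forecast made from the last $\ell$ symbols. Given the whole past, the pair $(c_0,M_0)$, the key, and the target are independent. We forecast them separately.

The key is a fair sign and contributes nothing. Forecast the target with mean $f_{<s}$. Its relative entropy is at most:
$$\frac{(f-f_{<s})^2}{1-f_{<s}^2}\le4\Big(\sum_{s'\ge s}\alpha_{s'}\Big)^2.$$

Forecast $(c_0,M_0)$ as though only the stages before $s$ existed. This needs only the last $R_{s-1}$ symbols. In a channel slot, the relevant label has already been archived within that range. In an archive slot, the past depends on the label being written only through its earlier bits.

This forecast is exact unless time $0$ is a mark or slot of a stage $s'\ge s$. That event has probability at most $\delta:=4/q_s$. Mix the forecast with the uniform law, giving the latter weight $\delta$. The mean relative entropy is then at most $-\ln(1-\delta)+\delta\ln(4/\delta)\le C\sqrt\delta$. ∎

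### E. Choosing the stages

**Proof (Theorem 1b).** Suppose that the schedule is not sparse. We claim that for every $N$ there are arbitrarily large $q$ for which $N$ of its budgets satisfy Eq. (4). Count the distinct integer parts of its budgets in each dyadic interval $[2^i,2^{i+1})$.

First suppose that these counts are unbounded. Fix any large power of two $q\ge N$, and choose a dyadic interval whose count is at least $(N+10)(G+1)$. Taking budgets at every $(G+1)$th of these integer parts gives Eq. (4), with $T_N\le2T_1$.

Now suppose that the counts are bounded. Then the intervals $[u,u^2]$ contain budgets from unboundedly many dyadic intervals. Each $[u,u^2]$ is covered by $700$ intervals of the form $[v,v^{1.001}]$. So for arbitrarily large $v$, the interval $[v,v^{1.001}]$ contains $N$ budgets with consecutive ratios at least two. Let $q$ be the power of two in $(v^{1/400},2v^{1/400}]$. Then $\sqrt q\ge v^{0.001}$, and $10G\le v$ for large $v$. Again Eq. (4) holds.

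Choose stages inductively, with $p_s=1/2$ and $\alpha_s=(\ln N_s)^{-1/2}$. If $N_s$ grows fast enough, the list is admissible. Proposition 2(a) completes the proof. ∎

**Proof (Theorem 2b).** We may assume that $\omega_\ell\to0$, since otherwise we can replace it by $1/\ln(\ell+1)$. Define candidate stages by:
$$q_i=2^{300^i},\qquad N_i=q_i-1,\qquad T_J=q_i^{202}+Jq_i^{200}.$$
They satisfy Eq. (4) and $R_i\le q_{i+1}$. Set $b_i=\sqrt{\omega_{q_{i+1}}}$, $\alpha_i=b_i-b_{i+1}$, and $u_i=300^i\alpha_i$.

Grouping the divergent series over the blocks $[q_{i+1},q_{i+2})$ shows that $\sum_i(300^ib_i)^2=\infty$. We also have $300^ib_i=\sum_{r\ge0}300^{-r}u_{i+r}$. Hence $\sum_iu_i^2=\infty$.

Keep only the sufficiently large $i$ with $u_i\ge2^{-i}$. The series still diverges, and $\sum\alpha_i\le1/2$. Over the kept indices, put:
$$y_i=\min(1/2,u_i^2),\qquad Y_i=1+\sum_{i'\le i}y_{i'},\qquad p_i=y_i/Y_i .$$
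Then $1/q_i\le4^{-i}/(1+i)\le p_i\le1/2$, so the list is admissible. The Abel–Dini test gives $\sum p_i=\infty$. Also $\alpha_i\ln N_i/\sqrt{p_i}\ge\frac12\sqrt{Y_i}\to\infty$. Proposition 2(a) gives almost-sure unboundedness.

For large $\ell$, let $i$ be the first kept index with $q_{i+1}>\ell$. The preceding kept stage has range at most $\ell$. Moreover, $q_i^{-1/2}\le600^{-2i}\le\alpha_i^2\le b_i^2$. Proposition 2(b) gives $h_\ell-h\le Cb_i^2\le C\omega_\ell$. ∎

### F. Finite samples

The error bound of Ref. [1] contains the terms $(L\zeta)^{-1/2}+\zeta^{1/2}$. They vanish for $\zeta=L^{-a}$ with $0<a<1$, and they balance at $a=1/2$. No such tuning removes the divergence.

**Theorem 3.** *Fix $\beta$, $\gamma$, and $0<a<1$. Let $\hat\epsilon_L$ use $\zeta=L^{-a}$ and word lengths $\ell_L\le L/4$ with $\ell_L/\ln L\to\infty$. There is a stationary ergodic process on sixteen symbols such that, for almost every sample path, $\limsup_L\|\hat\epsilon_L[x]\|=\infty$ at almost every past $x$.*

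**Proof.** Constants may now depend on $a$ and on the word lengths. Choose stages as in the first case of the proof of Theorem 1(b). The budget $T_J$ corresponds to a sample length $L_J$, and $T_N\le2T_1$ gives $R\le C\ln L_J$. Write $\hat f_L=\langle W_0,\hat\epsilon_L\rangle$.

*One stage at a time.* Let $\mu_s$ be the process built from the first $s$ stages only, and work under $\mu_s$ with $L=L_J$. Truncating words at length $\ell_L$, or at $n=\lceil\ln^2L\rceil$, changes the quantities below by less than any power of $1/L$. We may therefore pass freely between truncated and infinite pasts.

Let $f_\zeta=A_{T_J}f\in\mathcal H$. It minimizes $\mathbb E(W_0-u)^2+\zeta\|u\|^2$ over $u\in\mathcal H$, so $\mathbb E(W_0-f_\zeta)^2\le1$. Put $\psi=(\mathsf C+\zeta)^{-1/2}k_{\overleftarrow X}$, so that $\|\psi\|^2\le1/\zeta$. Let $\Delta$ denote the time average minus the expectation. The normal equations give:
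$$\hat f_L-f_\zeta=(\hat{\mathsf C}+\zeta)^{-1}\Delta\big[(W_0-f_\zeta)k_{\overleftarrow X}\big].$$
Hence, whenever $\|\Delta[\psi\otimes\psi]\|\le1/2$:
$$\|\hat f_L-f_\zeta\|_{L^2(\mu_s)}\le2\big\|\Delta[(W_0-f_\zeta)\psi]\big\|.\tag{7}$$

By Eq. (1), $\mathsf K$ is a sum of positive operators $\mathsf K_S$ of rank at most $16^{|S|}$ and norm at most $\Pr(\mathbf S=S)$. Since $(\mathsf K+\zeta)^{-1}\le(\mathsf K_S+\zeta)^{-1}$, every $0<e<1$ gives:
$$\mathbb E\|\psi\|^2=\operatorname{tr}\mathsf K(\mathsf K+\zeta)^{-1}\le\sum_S16^{|S|}\Big(\frac{\Pr(\mathbf S=S)}{\zeta}\Big)^e\le\zeta^{-e}\prod_i(1+16\pi_i^e).$$
Fix $e$ with $a(1+e)<1$. Both $\psi\otimes\psi$, in Hilbert–Schmidt norm, and $(W_0-f_\zeta)\psi$ then have second moments at most $C\zeta^{-1-e}$.

Let $Y$ be a Hilbert-valued function of $n+1$ consecutive symbols. Given $z$, its translates are independent at lags exceeding $n+R$. Their conditional means have period $P\le R$, with average $\mathbb EY$. It follows that $\mathbb E\|\Delta Y\|^2\le C(n+R)\,\mathbb E\|Y\|^2/L$. Markov's inequality and Eq. (7) now give a constant $c>0$ such that $\|\hat f_L-f_\zeta\|_{L^2(\mu_s)}\le L^{-c}$, except with probability $CL^{-c}$.

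Draw a query past $x$ independently of the sample. By Lemma 5:
$$\Pr\Big(\max_J\big|\hat f_{L_J}(x)-f_{<s}(x)-\alpha g_J(x)\big|>1\Big)\le Cq\,(L_1^{-c}+q^{-14}).\tag{8}$$
This is summable over the stages, since $\ln L_1\ge G/C$.

*All stages together.* Build $\mu_s$ and the full process from the same clock, keys, labels, and noise. At a given time they differ with probability at most $\sum_{s'>s}(2/q_{s'}+\alpha_{s'})$. Choose the later $N_{s'}$ so large that this is at most $2^{-s}/L_N$, where $L_N$ is the largest sample length of stage $s$.

Except with probability $2^{1-s}$, the two samples then agree up to time $L_N$, and the two queries agree to depth $L_N$. Deeper query symbols change the estimates by $o(1)$. By Eq. (8) and Borel–Cantelli, the estimates for the full process are almost surely within $2$ of $f_{<s}+\alpha g_J$ for all $J$ and all large $s$. The latter quantities are almost surely unbounded, as in the proof of Proposition 2(a). Fubini's theorem finishes the proof. ∎

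## V. Examples

Theorem 2(a) covers the standard finite-alphabet examples of Ref. [1], with no need to check that their predictions lie in $\mathcal H$. All statements in this section concern the infinite-sample rule.

### A. Markov and hidden Markov processes

The excess entropy is $\sum_{\ell\ge0}(h_\ell-h)$ [19]. Whenever it is finite, Theorem 2(a) applies with $\omega_\ell=h_\ell-h$. For a finite hidden Markov model it is at most the logarithm of the number of states. Kernel Bayes' rule therefore converges at almost every past for all such models, unifilar or not.

### B. Renewal processes

For a stationary renewal process, the last $\ell$ symbols determine the predictive state unless they are all zeros. So $h_\ell-h\le(\ln2)\Pr(0^\ell)$. Let $\xi$ be the time between renewals. Then $\Pr(0^\ell)=\mathbb E(\xi-\ell)_+/\mathbb E\xi$, and Theorem 2(a) applies whenever $\mathbb E[\xi\ln^2\xi]<\infty$. This includes every survival function proportional to $n^{-b}$ with $b>1$.

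### C. Processes with logarithmic memory

If $h_\ell-h=O((\ln\ell)^{-b})$ with $b>2$, the rule converges almost surely. At $b=2$ it can be unbounded almost surely. Even for that process, the word-conditioned states $\eta_\ell$ converge almost surely, and so does the kernel rule along any sparse schedule.

## VI. Concluding remarks

For finite alphabets and unlimited data, the hypothesis of Theorem 5 in Ref. [1] is much stronger than almost-sure convergence requires. It can be replaced by a logarithmic condition on memory, or removed at the price of a sparse schedule. Theorems 1 and 2 show that neither replacement can be weakened, and Theorem 3 shows that the obstruction reaches the estimator computed from a single sample path.

The failure concerns individual pasts. The decomposition in Proposition 1 shows that $\epsilon_\zeta\to\epsilon$ in mean square for every stationary finite-alphabet process. In our examples, few pasts are badly predicted at any one small $\zeta$, yet almost every past is badly predicted infinitely often.

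The examples are ergodic but not mixing, since they contain a clock, and we did not minimize their alphabet. We have not determined whether the same thresholds hold within a class of mixing processes, or for a regularization parameter chosen from the data.
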